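# The logarithmic gain from adaptive single-copy measurement of high-degree thermal Gaussian energies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a degree-$n$ normally ordered polynomial energy when the copies of a centered thermal Gaussian state are measured one at a time. The occupation covariance $A\succeq aI$ is unknown, and $\gamma=1+a^{-1}$. Relative squared risk is taken in the worst case over polynomials and numbers of modes. At a fixed risk, collective measurement is known to need of order $\gamma n^2$ copies and heterodyne detection of order $\gamma^2n^2$. For $n\ge(1+\log\gamma)^2$, we prove that the optimal order is $\gamma^2n^2/(1+\log\gamma)$ for adaptive single-copy measurements and $\gamma^2n^2$ for non-adaptive ones. Arbitrary non-Gaussian measurements are allowed in both classes. One round of heterodyne detection, followed by one of heterodyne detection and photon counting, attains the adaptive order. At fixed $a$ and growing degree, the non-adaptive minimax risk from $N$ copies tends to $1-e^{-\lambda}$ when $\gamma^2n^2/N\to\lambda\in(0,\infty)$, and heterodyne detection attains this limit.

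**Keywords.** Quantum estimation; thermal Gaussian states; single-copy measurements; adaptivity; minimax risk.

**MSC 2020.** 81P50, 62C20, 60G15.

## 1 Introduction

Factorial photon moments and intensity correlations of thermal light are energies of the form $\operatorname{Tr}\rho f(b)^\dagger f(b)$, with $f$ a homogeneous holomorphic polynomial. Schubr [12] found the number of copies needed to estimate the hardest such energy of degree $n$. It is of order $\gamma n^2$ for collective measurements and $\gamma^2n^2$ for heterodyne detection, where $\gamma$ is large for dim light.

This comparison changes two resources at once. A collective measurement can be non-Gaussian, and it can act on several copies jointly. The lower bounds in [12] come from a single mode, where counting photons on separate copies is already optimal. They therefore leave open whether the factor $\gamma$ can be recovered for every polynomial by better detection of individual copies.

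We answer this question for $n\ge(1+\log\gamma)^2$. Measurements chosen in advance recover at most a constant factor. Adaptive measurements recover a factor of order $1+\log\gamma$, and no more. The rest of the advantage requires quantum information to pass between copies. The adaptive gain holds for every polynomial, in any number of modes, with no upper bound on the covariance.

**Earlier work and what is added.** The experiment, the loss and the two benchmark scales are those of [12]. Its results place both single-copy complexities between $\gamma n^2$ and $\gamma^2n^2$. Optimality of photon counting for a thermal intensity is due to Nair and Tsang [10].

For tomography of Gaussian states, non-Gaussian measurements are compared with Gaussian ones in [4]. Chen, Mele, Mele and Preskill [3] determine the single-copy rate under an occupation floor and show that heterodyne detection attains it. Rubin [11] treats general occupation profiles and blocks of copies. These rates grow with the number of modes, and [3, Section 1.5] leaves the estimation of individual properties as an open direction. Our bounds are dimension-free, and they show that heterodyne detection can be improved upon even for the worst polynomial. The role of adaptivity in estimating the moments $\operatorname{Tr}\rho^t$ of finite-dimensional states is studied in [9].

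Several tools are borrowed. The information bound in Section 5.1 is a thermal form of the Gill–Massar argument [5]. Likelihood-ratio martingales for adaptive quantum tests appear in [2]. Choosing a subspace from a Fisher matrix, and controlling the remainder by a logarithmic Sobolev inequality, is the method of Zahm et al. [14]. Lemma 3.1 is related to Latała's chaos estimates [8]; we give a direct proof because we need constants that are only exponential in the degree.

**Measurements and plan of proof.** The first round of our protocol has too few heterodyne records to estimate the energy. It does have enough to find a subspace, of dimension a small power of $\gamma$, outside which heterodyne noise has a much smaller effect. The second round counts photons inside that subspace. We make no claim about the computational cost of the classical processing.

Section 3 proves two estimates for Gaussian polynomials, and Section 4 uses them to analyze the protocol. Section 5 proves the lower bounds. Section 6 gives examples and states what remains open.

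## 2 Experiment and main results

On $d$ bosonic modes let $\rho_A=\int|z\rangle\langle z|\,d\,\mathrm{CN}(0,A)(z)$. Write a nonzero homogeneous polynomial as $f(z)=\langle c,z^{\otimes n}\rangle$ with $c\in\operatorname{Sym}^n(\mathbb C^d)$. The target is

$$F_f(A)=\operatorname{Tr}\rho_Af(b)^\dagger f(b)=\mathbb E_{Z\sim\mathrm{CN}(0,A)}|f(Z)|^2=n!\,\langle c|A^{\otimes n}|c\rangle .\tag{1}$$

We receive $N$ copies of $\rho_A$ and know that $A\succeq aI$ with $a>0$. Put

$$\gamma=1+a^{-1},\qquad \ell=1+\log\gamma,\qquad x=\frac{\gamma^2n^2}{N}.\tag{2}$$

An *adaptive single-copy protocol* applies to each copy an arbitrary POVM on its $d$ modes, chosen from a random seed and the earlier outcomes. Only classical data are retained. The protocol is *non-adaptive* if the POVMs depend on the seed alone. Protocols may depend on $f,d,N,a$. For a class $\bullet$ of protocols with real decision $Y$, define

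$$\mathcal R_\bullet(N,n,a)=\sup_{d,f}\ \inf_{Y\in\bullet}\ \sup_{A\succeq aI}\mathbb E_A\Big(\frac{Y}{F_f(A)}-1\Big)^2 .\tag{3}$$

The subscripts col, ad, na and H denote collective, adaptive single-copy, non-adaptive single-copy and heterodyne protocols. Thus $\mathcal R_{\rm col}\le\mathcal R_{\rm ad}\le\mathcal R_{\rm na}\le\mathcal R_{\rm H}\le1$. From [12, Theorems 2.3, 2.4 and 6.1] we use

$$\mathcal R_{\rm col}\le x/\gamma,\qquad \mathcal R_{\rm H}\le1-e^{-x},\qquad \mathcal R_{\rm col}\to1\ \text{ when }x/\gamma\to\infty .\tag{4}$$

Throughout, $C$ denotes an absolute constant whose value may change.

**Theorem 2.1** (Two adaptive rounds)**.** *For all $N,n\ge1$ and $a>0$,*

$$\mathcal R_{\rm ad}(N,n,a)\le\frac{C(1+x)}{\min(\sqrt n,\ell)}.\tag{5}$$

*The bound is achieved in two rounds, with each copy either heterodyned or photon-counted in one mode.*

**Theorem 2.2** (Limit of adaptivity)**.** *Along any sequence with $n/\ell\to\infty$ and $x/\ell\to\infty$, we have $\mathcal R_{\rm ad}\to1$.*

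**Theorem 2.3** (Non-adaptive measurements)**.** *Along any sequence with $n/\ell\to\infty$ and $x\to\infty$, we have $\mathcal R_{\rm na}\to1$. If $a$ is fixed, $n\to\infty$ and $x\to\lambda\in(0,\infty)$, then*

$$\mathcal R_{\rm na}(N,n,a)\longrightarrow1-e^{-\lambda}.\tag{6}$$

**Corollary 2.4** (Three copy scales)**.** *Fix $0<r<1$, and let $N_\bullet$ be the least $N$ with $\mathcal R_\bullet\le r$. Uniformly over $n\ge\ell^2$, with constants depending only on $r$,*

$$N_{\rm col}\asymp\gamma n^2,\qquad N_{\rm ad}\asymp\frac{\gamma^2n^2}{1+\log\gamma},\qquad N_{\rm na}\asymp\gamma^2n^2 .\tag{7}$$

## 3 Gaussian polynomials without influential directions

### 3.1 Standard inequalities

Let $\mu$ be the standard complex Gaussian measure. We write $\|\cdot\|_r$ for $L^r$ norms and $\|\cdot\|_F$ for Frobenius norms. A *chaos of degree $j$* is an element of the $j$th homogeneous Wiener chaos, possibly with values in a Hilbert space. For a locally Lipschitz probability density $q$ with respect to $\mu$, define its Fisher matrix by

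$$M=\int\sigma\sigma^*\,q\,d\mu,\qquad \sigma_i=\partial_{\bar z_i}\log q .$$

We use three classical facts.

**(G1)** *Hypercontractivity* [7, Chapter 5]. If $\Phi=\sum_j\Phi_j$ is the chaos expansion of a Hilbert-valued polynomial and $r\ge2$, then $\|\Phi\|_r^2\le\sum_j(r-1)^j\|\Phi_j\|_2^2$. Hölder's inequality then gives $\|\Phi\|_2\le3^{\deg\Phi}\|\Phi\|_1$.

**(G2)** *Reverse hypercontractivity* [1], with exponents $-1$ and $1/2$. Let $W,W'$ be independent centered Gaussian vectors with $\operatorname{Cov}W'=3\operatorname{Cov}W$. For $g\ge0$,

$$\mathbb E_W\big[(\mathbb E_{W'}g(W+W'))^{-1}\big]\le\big(\mathbb E\,g(W+W')^{1/2}\big)^{-2}.$$

**(G3)** *Logarithmic Sobolev inequality* [6], applied on the fibers of a subspace as in [14]. Let $\nu$ be obtained by averaging $q$ over the Gaussian coordinates of a real subspace $H\subset\mathbb C^d$. Then $\mathrm{KL}(q\|\nu)\le\sum_vv^*Mv$, where $v$ runs over a real orthonormal basis of $H$.

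### 3.2 A moment bound

In general the $L^{2r}$ norm of a chaos of degree $j$ grows like $r^{j/2}$. If no direction has much influence, the main term grows only like $r^{j/4}$.

**Lemma 3.1.** *Let $\Phi$ be a Hilbert-valued chaos of degree $j\ge1$ in real standard Gaussian variables. Suppose $\|\Phi\|_2\le1$ and $\|\partial_v\Phi\|_2^2\le\eta$ for every unit vector $v$. Then, for each integer $r\ge1$,*

$$\|\Phi\|_{2r}^2\le(2er)^j\sqrt\eta+\big(4e\sqrt{rj}\big)^j .\tag{8}$$

*Proof.* Regard the value space as real and write $\Phi(y)=(j!)^{-1/2}\sum_IT_I\,{:}y_I{:}$, with $T$ symmetric and $\|T\|_F\le1$. The tensor $T$ has $j$ legs and one value index. As a map from one leg to all its other indices, it has operator norm at most $\sqrt\eta$.

Since ${:}y_I{:}=\mathbb E_{y'}(y+iy')_I$ for an independent copy $y'$, Jensen's inequality gives

$$\mathbb E\|\Phi\|^{2r}\le(2^j/j!)^r\,\mathbb E\Big\|\sum_IT_I\zeta_I\Big\|^{2r},$$

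where $\zeta$ is standard complex Gaussian. By Wick's formula, the last expectation is a sum of contractions of $r$ left copies of $T$ with $r$ right copies. There is one term for each bijection from the $rj$ left legs to the $rj$ right legs. In each term, the value index of left copy $i$ is joined to that of right copy $i$.

Mark left copy $i$ if some right copy other than $i$ receives exactly one of its legs. Attach each marked copy to one such right copy. This produces disjoint stars, and a contracted star with $u$ leaves has Frobenius norm at most $\eta^{u/2}$. No tensor in the resulting network is contracted with itself. Repeated Cauchy–Schwarz therefore bounds the term by a factor $\sqrt\eta$ for each marked copy.

Enlarge the sum of these bounds from bijections to all maps. It then factorizes over the left copies and is at most $[(rj)^j(\sqrt\eta+\pi)]^r$. Here $\pi$ is the probability that, among $j$ independent uniform labels in $[r]$, no label other than $i$ occurs exactly once.

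On that event, at least half of the draws equal $i$ or repeat an earlier label. Each draw does so with conditional probability at most $j/r$. Hence $\pi\le2^j(j/r)^{j/2}$, a bound that is trivial when $j>r$. Finally use $j^j/j!\le e^j$. □

### 3.3 Transfer from an approximate density

For a density $p$ and an event $\Omega$, write $p(\Omega)=\int_\Omega p\,d\mu$.

**Lemma 3.2.** *Let $2\le L\le\sqrt n$ and $\Lambda=n/L$. Let $p,q$ be probability densities on $(\mathbb C^d,\mu)$, with $q$ locally Lipschitz, such that*

$$\|p\|_2,\ \|q\|_2\le9^n,\qquad p(\Omega)\le e^Lq(\Omega)^{1/2}\quad\text{for every event }\Omega .$$

*Let $M$ be the Fisher matrix of $q$, and let $Q$ be an orthogonal projection with $\|QMQ\|\le ne^{-9L}$. Then every Hilbert-valued chaos $\Phi$ of degree $1\le s\le2L$ in the variables $Qz$ satisfies*

$$\int\|\Phi\|\,p\,d\mu\le(C\Lambda)^{s/2}\|\Phi\|_2 .\tag{9}$$

*Proof.* Normalize $\|\Phi\|_2=1$. In real standard coordinates on the range of $Q$, the quadratic form $v\mapsto\|\partial_v\Phi\|_2^2$ has trace $s$. Let $H$ be spanned by its eigenvectors with eigenvalue above $e^{-2L}$. Then $\dim_{\mathbb R}H\le2Le^{2L}$.

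Let $\nu$ be the average of $q$ over $H$, so that $\|\nu\|_2\le9^n$. Under $\nu$, the $H$ coordinates are Gaussian and independent of the others. We first bound the tail of $\Phi$ under $\nu$.

Write $\Phi=\sum_{j=0}^s\Phi_j$, where $\Phi_j$ has chaos degree $j$ outside $H$ and $s-j$ in $H$. Let $\phi_j$ be the $L^2$ norm of $\Phi_j$ over the $H$ coordinates. Then $\phi_0\le1$.

For $j\ge1$, view $\Phi_j$ as a chaos of degree $j$ with values in that $L^2$ space. By orthogonality, Lemma 3.1 applies with $\eta=e^{-2L}$. Take $r=\lceil n/j\rceil\le2n/j$. Since $(L/j)^j\le e^L$ and $\sqrt n\le\Lambda$, it gives $\|\phi_j\|_{2r}^2\le(C\Lambda)^j$. For a large constant $B$, Markov's inequality and Cauchy–Schwarz yield

$$\nu\{\phi_j^2>(B\Lambda)^j\}\le9^n(C/B)^{n/2}.$$

Conditionally on the coordinates outside $H$, (G1) with exponent $2\lceil\Lambda\rceil$ yields

$$\nu\{\|\Phi_j\|^2>(B\Lambda)^{s-j}\phi_j^2\}\le(4/B)^{\Lambda}.$$

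Since $s+1\le3\Lambda$, an absolute choice of $B$ makes

$$\nu(\Omega)\le e^{-6\Lambda},\qquad \Omega=\{\|\Phi\|>(s+1)(B\Lambda)^{s/2}\}.$$

Next pass to $q$. The variational inequality for entropy gives $\Lambda q(\Omega)\le\mathrm{KL}(q\|\nu)+e^\Lambda\nu(\Omega)$. By (G3), the divergence is at most $2Lne^{-7L}$. Thus

$$q(\Omega)\le2L^2e^{-7L}+e^{-5L}\le e^{-4L},$$

and so $p(\Omega)\le e^{-L}$.

Finally, Hölder's inequality and (G1), with $r=n/s$, give

$$\int\|\Phi\|^2p\,d\mu\le\|p\|_2^{1/r}\|\Phi\|_{4r}^2\le(36n/s)^s\le(36\Lambda)^se^L .$$

By Cauchy–Schwarz, $\Omega$ contributes at most $(36\Lambda)^{s/2}$ to the integral in (9). Its complement contributes at most $(s+1)(B\Lambda)^{s/2}$. □

## 4 A two-round protocol

We prove Theorem 2.1. Put

$$L=\min\Big(\sqrt n,\frac{\log\gamma}{56}\Big),\qquad m=\Big\lfloor\frac N{3n}\Big\rfloor,\qquad \beta=\frac a2,\qquad A_-=A-\beta I\succeq\beta I .$$

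We may assume $L\ge2$ and $x\le c_0L$, for a small absolute $c_0$. Otherwise the zero decision satisfies (5). Then $L\ge\min(\sqrt n,\ell)/57$, $m\ge3$ and $\gamma^2n/m\le6x$.

Abbreviate $F=F_f(A)$ and $\|H\|_\Sigma=\|\Sigma^{1/2}H\Sigma^{1/2}\|_F$. For $Z\sim\mathrm{CN}(0,\Sigma)$ and any complex matrix $H$, Wick's formula gives

$$\mathbb E|\operatorname{Tr}H(ZZ^*-\Sigma)|^2=\|H\|_\Sigma^2 .\tag{10}$$

### 4.1 First round: shifted energies

For a polynomial $g$ put $g_z=g(\cdot+\sqrt\beta z)$. With $X\sim\mathrm{CN}(0,A_-)$, define

$$h(z)=\mathbb E|f_z(X)|^2,\qquad p(z)=h(z)/F .$$

Then $p$ is a probability density with respect to $\mu$. The first round approximates $h$ within a large multiplicative factor.

Heterodyne $n$ batches of $m$ copies. Each record has law $\mathrm{CN}(0,A+I)$. For the analysis, represent it as $X+W$, with independent $X\sim\mathrm{CN}(0,A_-)$ and $W\sim\mathrm{CN}(0,(1+\beta)I)$. Add artificial noise $W'\sim\mathrm{CN}(0,3(1+\beta)I)$ to every record, and form

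$$Y_j=\frac1m\sum_{\text{batch }j}(X+W+W')(X+W+W')^*-4(1+\beta)I .$$

For polynomials $g=\sum_{k\le n}\langle g_k,z^{\otimes k}\rangle$ and $g'=\sum_{k\le n}\langle g'_k,z^{\otimes k}\rangle$ with symmetric coefficients, set

$$\mathcal P(g,g')=\sum_kk!\,\langle g_k|Y_1\otimes\cdots\otimes Y_k|g'_k\rangle .$$

This is unbiased for $\mathbb E\,g(X)\overline{g'(X)}$. Integrating out the artificial noise gives the statistics

$$\hat h(z)=\big(\mathbb E_{W'}\mathcal P(f_z,f_z)^2\big)^{1/2},\qquad \hat F=\int\hat h\,d\mu,\qquad q=\hat h/\hat F .$$

Let $M$ be the Fisher matrix of $q$. The following quantities are used only in the analysis:

$$U=\int\frac{\hat h}{h}\,p\,d\mu=\frac{\hat F}F,\qquad U_-=\int\frac h{\hat h}\,p\,d\mu,\qquad D=\frac{U\operatorname{Tr}(AM)}{\beta n}.$$

Cauchy–Schwarz gives $UU_-\ge1$.

**Lemma 4.1.** *Each of $\mathbb EU^4$, $\mathbb EU_-$ and $\mathbb ED$ is at most $e^{Cx}$.*

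*Proof. Upper moments.* A noisy record has covariance at most $8\gamma A_-$. Fix $k$, and let $\alpha,\alpha'$ be the images of $g_k,g_k'$ under $(A_-^{1/2})^{\otimes k}$. Expand $\langle g_k|Y_1\otimes\cdots\otimes Y_k|g_k'\rangle$ using $Y_j=A_-+(Y_j-A_-)$.

The terms are orthogonal. The one with centered factors in the slots $S$ is a chaos of degree $2|S|$. By (10), its second moment is at most

$$(64\gamma^2/m)^{|S|}\big\|\operatorname{Tr}_{S^c}|\alpha'\rangle\langle\alpha|\big\|_F^2\le(64\gamma^2/m)^{|S|}\|\alpha\|^2\|\alpha'\|^2 .$$

Apply (G1), then sum over $k$ by the triangle and Cauchy–Schwarz inequalities. This gives

$$\|\mathcal P(g,g')\|_4^2\le(1+576\gamma^2/m)^n\,\mathbb E|g(X)|^2\,\mathbb E|g'(X)|^2 .\tag{11}$$

Hence $\mathbb E(\hat h/h)^4\le e^{Cx}$ at each $z$. Jensen's inequality bounds $\mathbb EU^4$.

*Negative moments.* Condition on all the variables $X$, and let $S_j$ be their sample second-moment matrix in batch $j$. The conditional mean of $\mathcal P(f_z,f_z)$ is the nonnegative number $\mathcal P_S$ obtained by replacing each $Y_j$ with $S_j$. By (G2),

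$$\mathbb E[\hat h(z)^{-2}\mid X]\le\mathcal P_S^{-2}.$$

For nonzero $H\succeq0$, the ratio $\operatorname{Tr}(HS_j)/\operatorname{Tr}(HA_-)$ is a convex combination of Gamma variables with shape $m$ and mean one. By convexity, its negative second moment is at most $m^2/((m-1)(m-2))$.

Contracting a positive tensor operator with positive matrices in its other slots leaves a positive matrix. We can therefore apply this bound successively to each slot of each summand of $\mathcal P_S$. Convexity in the sum over $k$ then gives

$$\mathbb E(h/\hat h)^2\le\Big(\frac{m^2}{(m-1)(m-2)}\Big)^n\le e^{Cx}.\tag{12}$$

This bounds $\mathbb EU_-$.

*The gradient.* Work in an eigenbasis of $A$, with eigenvalues $\lambda_i$. Then

$$U\operatorname{Tr}(AM)=\frac1F\int\sum_i\lambda_i\frac{|\partial_{z_i}\hat h|^2}{\hat h}\,d\mu,\qquad |\partial_{z_i}\hat h|^2\le\beta\,\mathbb E_{W'}|\mathcal P((\partial_if)_z,f_z)|^2 .$$

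Cauchy–Schwarz, (11) and (12) show that

$$\mathbb E\big[|\partial_{z_i}\hat h|^2/\hat h\big]\le\beta e^{Cx}\,\mathbb E|\partial_if(X+\sqrt\beta z)|^2 .$$

Integrate over $z$ and use $\sum_i\lambda_i\mathbb E_{Z\sim\mathrm{CN}(0,A)}|\partial_if(Z)|^2=nF$. □

### 4.2 The selected subspace

Let $V$ be spanned by the eigenvectors of $M$ with eigenvalue above $ne^{-9L}$. Write $P$ for its projection, $Q=I-P$, and $K=\dim V$. Define the event

$$\mathcal A=\{U,\ U_-,\ D\le e^L\}.$$

By Lemma 4.1, $\Pr(\mathcal A^c)\le3e^{Cx-L}$.

On $\mathcal A$, the hypotheses of Lemma 3.2 hold. Both $p$ and $q$ are norms of Hilbert-valued polynomials of degree at most $2n$, so (G1) bounds their $L^2$ norms by $9^n$. Cauchy–Schwarz gives

$$p(\Omega)\le\big(UU_-\,q(\Omega)\big)^{1/2}\le e^Lq(\Omega)^{1/2}.$$

The subspace is also small and dim. On $\mathcal A$ we have $\operatorname{Tr}(AM)\le\beta ne^{2L}$, while $M\succeq ne^{-9L}P$. Since $e^{56L}\le\gamma$,

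$$\tau:=\operatorname{Tr}(AP)\le\beta e^{11L}\le1,\qquad K\le\tau/a\le e^{11L}.\tag{13}$$

### 4.3 Second round: photon counts in the subspace

Use the remaining copies in pairs. Heterodyne the first copy of a pair, and put $S=ZZ^*-I$ for its record $Z$. For the second copy, draw a uniform unit vector $v\in V$ and count the photons in mode $v$. If the count is $\kappa$, put

$$\hat C=K\kappa\big((K+1)vv^*-P\big),\qquad \hat A=S-PSP+\hat C .$$

When $K=0$, put $\hat C=0$.

Given $v$, the count is geometric with mean $v^*Av$. The identity

$$\mathbb E_v[(v^*Av)vv^*]=\frac{PAP+\tau P}{K(K+1)}$$

shows that $\mathbb E\hat C=PAP$. Thus $\hat A$ is conditionally unbiased for $A$. Average $m$ pairs to form each of $\hat A_1,\dots,\hat A_n$, and set

$$T=n!\,\langle c|\hat A_1\otimes\cdots\otimes\hat A_n|c\rangle .$$

In the rest of this subsection and the next, condition on a first-round outcome in $\mathcal A$. We bound the Hermitian form $\mathcal V(H)=\mathbb E|\operatorname{Tr}H(\hat A-A)|^2$ for one pair.

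By (13), $\mathbb E\kappa^2\le3\tau$, so $\mathbb E\|\hat C\|_F^2\le6K^4\tau$. With $H_0=H-PHP$, formula (10) gives

$$\mathcal V(H)\le\|H_0\|_{A+I}^2+6K^4\tau\|H\|_F^2 .$$

We have $\|H\|_F\le\|H\|_A/a$ and $\|PHP\|_A\le\tau\|H\|_F$. Expanding the first term also gives

$$\|H_0\|_{A+I}^2\le(1+2/a)\|H_0\|_A^2+\|H_0\|_F^2 .$$

Combining these bounds with (13),

$$\mathcal V(H)\le C\gamma e^{55L}\|H\|_A^2+\|H_0\|_F^2\le\frac{C\gamma^2}L\|H\|_A^2+\|H_0\|_F^2 .\tag{14}$$

Introduce the $d\times2d$ matrix $B=(A_-^{1/2},\ \sqrt\beta I)$, for which $BB^*=A$. In the second summand of $\mathbb C^{2d}=\mathbb C^d\oplus\mathbb C^d$, choose a basis adapted to $V\oplus V^\perp$. Call the coordinates in that copy of $V^\perp$ *residual*.

The matrix $B^*HB$ has Frobenius norm $\|H\|_A$, and its lower right block is $\beta H$. Hence (14) implies

$$\mathcal V(H)\le C\gamma^2\sum_{i,j}\omega_{ij}\,|(B^*HB)_{ij}|^2,\qquad
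\omega_{ij}=\begin{cases}1,& i\text{ or }j\text{ residual},\\ 1/L,&\text{otherwise}.\end{cases}\tag{15}$$

### 4.4 Summing the contraction orders

Let $\psi=(n!/F)^{1/2}(B^*)^{\otimes n}c$. This is a unit symmetric tensor. Let $R_k$ be its $k$-body reduced density matrix.

Expand $T$ in the independent centered variables $\hat A_j-A$. The terms are orthogonal, and an inequality between positive Hermitian forms is preserved under tensor powers. Thus (15) gives

$$\mathbb E(T/F-1)^2\le\sum_{k=1}^n\binom nk\Big(\frac{C\gamma^2}m\Big)^k\Sigma_k,\qquad
\Sigma_k=\sum_{I,J\in[2d]^k}|(R_k)_{I,J}|^2\prod_{t=1}^k\omega_{i_tj_t}.\tag{16}$$

**Lemma 4.2.** *For $1\le k\le n$, we have $\Sigma_k\le(Ck/L)^k$.*

*Proof.* For $k>L$ it suffices that $\Sigma_k\le\operatorname{Tr}R_k^2\le1$. Suppose $k\le L$. Split $R_k$ into $4^k$ blocks according to which of its $2k$ indices are residual. We claim that a block $R$ with $s$ residual indices satisfies

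$$\|R\|_F^2\le C^k(k/L)^s .\tag{17}$$

This is immediate for $s=0$, so let $s\ge1$.

Let $w=(w',z)$ be standard complex Gaussian in $\mathbb C^{2d}$, and put $\Psi(w)=f(Bw)/\sqrt F$. Then

$$\mathbb E[|\Psi|^2\mid z]=p(z),\qquad \frac{n!}{(n-k)!}(R_k)_{I,J}=\mathbb E\big[\overline{\partial_I\Psi}\,\partial_J\Psi\big].$$

Separate $I=(I',I'')$ and $J=(J',J'')$ into their residual and other indices. Since $\Psi$ is holomorphic, Gaussian integration by parts gives

$$\mathbb E\big[\overline{\partial_I\Psi}\,\partial_J\Psi\big]=\mathbb E\big[{:}z_{I'}\bar z_{J'}{:}\ \overline{\partial_{I''}\Psi}\,\partial_{J''}\Psi\big].$$

For an array $\Theta$ on the block with $\|\Theta\|_F=1$, define

$$\Phi_{I'',J''}=\sum_{I',J'}\Theta_{I,J}\,{:}z_{I'}\bar z_{J'}{:}.$$

This is a matrix-valued chaos of degree $s\le2L$ in $Qz$. In the Frobenius norm, $\|\Phi\|_2^2\le|I'|!\,|J'|!\le k^s$.

For fixed $Qz$, the function $\Psi$ is a holomorphic polynomial of degree at most $n$ in the other coordinates. Orthogonality of its homogeneous parts gives

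$$\sum_{I''}\mathbb E\big[|\partial_{I''}\Psi|^2\mid Qz\big]\le n^{|I''|}\,\mathbb E\big[|\Psi|^2\mid Qz\big],$$

and likewise for $J''$. Conditional Cauchy–Schwarz and Lemma 3.2 now yield

$$\frac{n!}{(n-k)!}\Big|\sum_{I,J}\Theta_{I,J}R_{I,J}\Big|\le n^{k-s/2}\int\|\Phi\|_F\,p\,d\mu\le n^k(Ck/L)^{s/2}.$$

Since $n!/(n-k)!\ge(n/e)^k$ and $s\le2k$, this proves (17).

In such a block, at least $\max(k-s,0)$ slots carry the weight $1/L\le k/L$. Its contribution to $\Sigma_k$ is therefore at most $C^k(k/L)^k$. Sum over the $4^k$ blocks. □

Insert Lemma 4.2 and $\binom nk\le(en/k)^k$ into (16). For small $c_0$, on $\mathcal A$,

$$\mathbb E\big[(T/F-1)^2\mid\text{first round}\big]\le\sum_{k\ge1}(Cx/L)^k\le Cx/L .\tag{18}$$

### 4.5 The decision

Let $Y$ be the point of $[0,e^{L/8}\hat F]$ nearest to $T$. Three cases cover all outcomes.

- On $\mathcal A\cap\{U\ge e^{-L/8}\}$, the interval contains $F$, so (18) bounds the risk.
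- On $\{U<e^{-L/8}\}$, the loss is at most one. This event has probability at most $e^{Cx-L/8}$, because $UU_-\ge1$.
- On $\mathcal A^c$, the loss is at most $1+e^{L/4}U^2$. Cauchy–Schwarz and Lemma 4.1 bound its contribution by $Ce^{Cx-L/4}$.

The total risk is at most $Cx/L+Ce^{Cx-L/8}$. For $x\le c_0L$, this is at most $C(1+x)/L$. The protocol uses $3nm\le N$ copies, and Theorem 2.1 follows.

## 5 Single-copy lower bounds

### 5.1 The information in one copy

Put $\rho=\rho_{aI}$. It commutes with every operator that preserves total photon number. Fix a POVM $\Pi$, and let $P_0$ be its outcome law under $\rho$, with expectation $\mathbb E_0$.

For a number-preserving observable $X$ with $\operatorname{Tr}\rho X^2<\infty$, let $\mathcal EX$ be the density of $\operatorname{Tr}\rho X\Pi(\cdot)$ with respect to $P_0$. The map $\mathcal E$ is linear, positive and unital. Cauchy–Schwarz gives

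$$\mathbb E_0(\mathcal EX)^2\le\operatorname{Tr}\rho X^2 .\tag{19}$$

For Hermitian $H$, define

$$\xi(H)=a^{-1}\mathcal E\Big(\sum_{i,j}H_{ij}b_i^\dagger b_j\Big)-\operatorname{Tr}H,\qquad \mathcal I(H)=\mathbb E_0\,\xi(H)^2 .$$

Relative to the Frobenius inner product, the quadratic form $\mathcal I$ satisfies

$$\|\mathcal I\|\le\gamma,\qquad \operatorname{Tr}\mathcal I\le d^2+\gamma d .\tag{20}$$

The first bound follows from (19), since each photon number has variance $a(1+a)$. For the second, write $\xi(H)=\operatorname{Tr}H\Xi$. The matrix $I+\Xi$ is positive and has trace $a^{-1}\mathcal E\hat n$, where $\hat n$ is total photon number. As $\mathbb E_0\Xi=0$,

$$\operatorname{Tr}\mathcal I=\mathbb E_0\|\Xi\|_F^2\le\mathbb E_0\|I+\Xi\|_F^2\le a^{-2}\operatorname{Tr}\rho\hat n^2=d^2+\gamma d .$$

Both bounds in (20) are preserved by averaging over POVMs.

For a unit vector $u$, put $A_{u,\theta}=a(I+\theta uu^*)$. Its state is $\rho g_{u,\theta}$, where $g_{u,\theta}$ is a function of the photon number $\hat n_u$ in mode $u$. It is a ratio of geometric probabilities, and $g_{u,\theta}\ge(1+\theta)^{-1}$ for $\theta\ge0$. For $0\le\theta,\theta'\le\sqrt{\gamma/2}$,

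$$\operatorname{Tr}\rho\,g_{u,\theta}\,g_{v,\theta'}=\Big(1-\frac{\theta\theta'|\langle u,v\rangle|^2}\gamma\Big)^{-1}.\tag{21}$$

To see this, use

$$\rho_A=\det(I+A)^{-1}\bigoplus_k\operatorname{Sym}^k\big(A(I+A)^{-1}\big),\qquad \sum_k\operatorname{Tr}\operatorname{Sym}^kX=\det(I-X)^{-1}.$$

With $A=A_{u,\theta}$ and $A'=A_{v,\theta'}$, the left side of (21) is $(1+a)^d/\det[(I+A)(I+A')-\gamma AA']$. The matrix in brackets equals $(1+a)(I-\theta\theta'uu^*vv^*/\gamma)$.

In $L^2(\rho)$, the projection of $g_{u,\theta}$ onto the span of $1$ and $\hat n_u$ is $1+\theta(\hat n_u-a)/(1+a)$. Let $r_{u,\theta}$ be the remainder. The likelihood ratio of the outcome is then

$$l_{u,\theta}=1+\frac\theta\gamma\,\xi(uu^*)+\mathcal Er_{u,\theta},\qquad \operatorname{Tr}\rho\,r_{u,\theta}r_{u,\theta'}=\sum_{k\ge2}\Big(\frac{\theta\theta'}\gamma\Big)^k .\tag{22}$$

### 5.2 A power-sum polynomial

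**Lemma 5.1.** *For all sufficiently large $d$ there are $d^6$ unit vectors $u_j\in\mathbb C^d$ with the following properties.*

*(i) $|\langle u_j,u_k\rangle|^2\le d^{-1/2}$ for $j\ne k$.*

*(ii) Suppose $\gamma\le d$ and $\mathcal I$ is a positive quadratic form satisfying (20). For $\varepsilon>0$, the fraction of indices with $\mathcal I(u_ju_j^*)>1+2\gamma/d+\varepsilon$ is at most $48\gamma^2/(d\varepsilon^2)$.*

*Proof.* Draw the vectors independently and uniformly. Property (i) fails with probability at most $d^{12}(1-d^{-1/2})^{d-1}$, which tends to zero. By Chebyshev's inequality, with probability at least $3/4$,

$$\big\|\operatorname{ave}_j(u_ju_j^*)^{\otimes4}-\mathbb E_u(uu^*)^{\otimes4}\big\|_F\le2d^{-3}.\tag{23}$$

Fix vectors satisfying (i) and (23).

For uniform $u$, the mean of $\mathcal I(uu^*)$ is

$$\bar{\mathcal I}=\frac{\mathcal I(I)+\operatorname{Tr}\mathcal I}{d(d+1)}\le1+\frac{2\gamma}d .$$

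This function of $u$ is $4\gamma$-Lipschitz. The Poincaré inequality on the sphere bounds its variance by $16\gamma^2/d$.

We can write $\mathcal I(uu^*)-\bar{\mathcal I}=\operatorname{Tr}W(uu^*)^{\otimes2}$ with $\|W\|_F\le\gamma d+3d\le4\gamma d$. Testing (23) against $W\otimes W$ gives

$$\operatorname{ave}_j\big(\mathcal I(u_ju_j^*)-\bar{\mathcal I}\big)^2\le48\gamma^2/d .$$

Chebyshev's inequality proves (ii). □

All the lower bounds use the polynomial

$$f(z)=\sum_j\langle u_j,z\rangle^n,\qquad c=\sum_ju_j^{\otimes n}.\tag{24}$$

For $n\ge28$, property (i) gives $\|c\|^2\le2d^6$ and $|\langle u_j^{\otimes n},c\rangle|\ge1/2$. Since $u_j$ is an eigenvector of $A_{u_j,\theta}$,

$$\frac{F_f(A_{u_j,\theta})}{F_f(aI)}\ge\frac{(1+\theta)^n}{8d^6}.\tag{25}$$

We convert testing bounds to risk bounds as follows.

**Lemma 5.2.** *Let $\varrho>4$. Let $\mathbb P$ and $\mathbb P'$ be the data laws of a protocol, mixed over covariances with $F_f\le F_0$ and $F_f\ge\varrho F_0$ respectively. If their total variation distance is at most $\delta$, every decision has maximum risk at least*

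$$\big(1-\delta-(\sqrt\varrho-1)^{-2}\big)\big(1-\varrho^{-1/2}\big)^2 .$$

*Proof.* We may assume the maximum risk is at most one. Then $\mathbb P(Y>\sqrt\varrho F_0)\le(\sqrt\varrho-1)^{-2}$. Under $\mathbb P'$, the complementary event has probability at least the first factor. On that event the loss is at least the second factor. □

### 5.3 Adaptive protocols

**Proposition 5.3.** *Take the vectors of Lemma 5.1 with $d\ge\gamma$, and let $0\le\theta\le\sqrt{\gamma/2}$. Put $s=N(8\theta^2+4\theta^4)/\gamma^2$. For any adaptive single-copy protocol, the data law under $aI$ and the uniform mixture of the data laws under $A_{u_j,\theta}$ have total variation distance at most $8\gamma e^sd^{-1/4}$.*

*Proof.* Work under $aI$. Given the past, the POVM at time $t$ determines a form $\mathcal I_t$ and likelihood ratios $l_{j,t}$. By (19) and (22),

$$\chi_{j,t}:=\mathbb E_0[(l_{j,t}-1)^2\mid\text{past}]\le\frac{2\theta^2\mathcal I_t(u_ju_j^*)+4\theta^4}{\gamma^2}.$$

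Stop the likelihood-ratio martingale for index $j$ just before the first $t$ with $\sum_{t'\le t}\mathcal I_{t'}(u_ju_j^*)>4N$. This rule is predictable. Write $Z_{j,t}$ for the stopped martingale.

Dividing $Z_{j,t}^2$ by the product of the factors $1+\chi_{j,t'}$ over its active steps gives a martingale of mean one. That product is at most $e^s$. Hence $\mathbb E_0Z_{j,t}^2\le e^s$.

On every path, Lemma 5.1 applies to $N^{-1}\sum_t\mathcal I_t$ with $\varepsilon=1$. At most a fraction $48\gamma^2/d$ of the indices are therefore stopped. Cauchy–Schwarz gives

$$\operatorname{ave}_j\mathbb E_0\big[Z_{j,N}\mathbf 1\{j\text{ stopped}\}\big]\le7\gamma e^{s/2}d^{-1/2}.\tag{26}$$

The increment of $\operatorname{ave}_jZ_{j,t}$ is $\sum_jw_j(l_{j,t}-1)$. Here $w_j=d^{-6}Z_{j,t-1}$ for active indices, and $w_j=0$ otherwise. By (19), (21) and Lemma 5.1(i), its conditional second moment is at most

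$$\frac{2\theta^2}\gamma\sum_{j,k}w_jw_k|\langle u_j,u_k\rangle|^2\le\frac{4\theta^2}\gamma\,d^{11/2}\sum_jw_j^2 .$$

We have $\mathbb E_0\sum_jw_j^2\le e^sd^{-6}$ and $N\theta^2/\gamma\le\gamma s/8$. Summing over time,

$$\operatorname{Var}_0\big(\operatorname{ave}_jZ_{j,N}\big)\le\gamma e^{2s}d^{-1/2}.\tag{27}$$

The full mixture likelihood ratio $\bar Z$ is at least $\operatorname{ave}_jZ_{j,N}\mathbf 1\{j\text{ not stopped}\}$. The total variation distance is $\mathbb E_0(1-\bar Z)_+$. It is at most the square root of (27) plus (26). □

*Proof of Theorem 2.2.* Choose $d=\lceil\exp\sqrt{\ell\min(n,x)}\,\rceil$ and put $\Delta=\log d$. Then

$$\Delta/\ell\to\infty,\qquad \Delta/n\to0,\qquad \Delta/x\to0 .$$

Define $\theta$ by $(1+\theta)^n=d^7$. Thus $\theta\sim7\Delta/n\to0$, and $s=O(\Delta^2/x)=o(\Delta)$. The distance in Proposition 5.3 tends to zero, uniformly over protocols. By (25), the target ratio is at least $d/8\to\infty$. Lemma 5.2 completes the proof. □

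### 5.4 Non-adaptive protocols

We prove Theorem 2.3. Here the direction $u_j$ can be disclosed after the measurements have been chosen.

Take $d=\lceil\exp\sqrt{\ell n}\,\rceil$ and $\Delta=\log d$, so that $\Delta/n\to0$ and $\gamma^2/d\to0$. For $|\varphi|\le\Delta/2$, define $\theta_\varphi$ by

$$(1+\theta_\varphi)^n=d^7e^\varphi .$$

These numbers are positive and tend to zero uniformly. Also $\theta_\varphi-\theta_0=(1+o(1))\varphi/n$.

**The target.** Apply $[(I+\theta_\varphi u_ju_j^*)^{1/2}]^{\otimes n}$ to $c$. The image of $u_j^{\otimes n}$ has squared norm $d^7e^\varphi\ge d^{13/2}$. By Lemma 5.1(i), the image of the remaining sum has squared norm at most

$$d^6(1+\theta_\varphi d^{-1/2})^n+d^{12}(2d^{-1/4})^n=O(d^6).$$

Consequently, uniformly in $j$ and $\varphi$,

$$F_f(A_{u_j,\theta_\varphi})=(1+o(1))F_*e^\varphi,\qquad F_*=n!\,a^nd^7 .\tag{28}$$

**The information.** Given the seed, the forms $\mathcal I_t$ are fixed. Apply Lemma 5.1 to their average, with $\varepsilon=(\gamma^2/d)^{1/4}$. All but a fraction $o(1)$ of the indices satisfy

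$$\frac1N\sum_t\mathcal I_t(u_ju_j^*)\le1+o(1).\tag{29}$$

Call such a pair of seed and index *regular*, and fix one. The outcomes are now independent. Write $l_{t,\varphi}$ for their densities relative to the laws under $aI$, and $\xi_t=\xi_t(u_ju_j^*)$. By (19) and (22),

$$l_{t,\varphi}-l_{t,0}=(\theta_\varphi-\theta_0)\,\frac{\xi_t+\epsilon_{t,\varphi}}\gamma,\qquad \mathbb E_0\epsilon_{t,\varphi}=0,\qquad \mathbb E_0\epsilon_{t,\varphi}^2=o(1),\tag{30}$$

uniformly in $t$ and $\varphi$. Indeed, the squared norm of the difference of the two remainders is $\sum_{k\ge2}(\theta_\varphi^k-\theta_0^k)^2\gamma^{-k}$.

Since $l_{t,0}\ge(1+\theta_0)^{-1}$, the one-copy $\chi^2$ divergences between the parameters $\varphi$ and $0$ sum to at most $(1+o(1))\varphi^2/x$.

**Collapse.** If $x\to\infty$, take $\varphi=\min(x^{1/4},\Delta/2)$. For every regular pair, the two data laws have vanishing total variation distance. The same holds after mixing over the seed and a uniform index. The target ratio diverges by (28), so Lemma 5.2 gives $\mathcal R_{\rm na}\to1$.

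**The critical limit.** Now fix $a$ and let $x\to\lambda$. The upper limit in (6) follows from (4). For the lower limit, give $\varphi$ the law $N(0,\sigma^2)$ conditioned on $|\varphi|\le\Delta/2$. By averaging, some regular pair has Bayes risk at most $1+o(1)$ times the protocol's maximum risk. Fix such a pair for each $n$.

At $\varphi=0$, the variables $S_t=\xi_t/(\gamma l_{t,0})$ are independent and centered. Their fourth moments are uniformly bounded, by Jensen's inequality for $\mathcal E$ on functions of $\hat n_{u_j}$. By (29),

$$J_n:=n^{-2}\sum_t\operatorname{Var}S_t\le\lambda^{-1}+o(1).$$

Pass to a subsequence with $J_n\to J\le1/\lambda$. As $N\asymp n^2$, formula (30) and Taylor expansion give, for each fixed $\varphi$,

$$\sum_t\log\frac{l_{t,\varphi}}{l_{t,0}}=\varphi G_n-\frac{\varphi^2J}2+o_P(1),\qquad G_n=\frac1n\sum_tS_t .$$

The central limit theorem gives $G_n\Rightarrow N(0,J)$.

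Along a further subsequence, $(Y/F_*,G_n)$ converges in law at $\varphi=0$, with the first coordinate in $[-\infty,\infty]$. By Le Cam's third lemma [13, Theorem 6.6], the limit at $\varphi$ is this law tilted by $e^{\varphi G-\varphi^2J/2}$. The limiting decision is therefore a randomized function of $G\sim N(\varphi J,J)$.

By (28) and Fatou's lemma, the lower limit of the Bayes risks is at least the Bayes risk of this Gaussian experiment under the loss $(ye^{-\varphi}-1)^2$. Its posterior is normal with variance $v=(J+\sigma^{-2})^{-1}$. The least posterior loss is

$$1-\frac{(\mathbb E[e^{-\varphi}\mid G])^2}{\mathbb E[e^{-2\varphi}\mid G]}=1-e^{-v}.$$

Since $v\ge(\lambda^{-1}+\sigma^{-2})^{-1}$, letting $\sigma\to\infty$ proves (6).

### 5.5 The copy scales

We prove Corollary 2.4. The collective statement and the upper bound on $N_{\rm na}$ follow from (4).

For the upper bound on $N_{\rm ad}$, let $C$ be the constant in (5). If $\ell\ge2C/r$, Theorem 2.1 gives risk at most $r$ whenever $x\le r\ell/(2C)$. If $\ell<2C/r$, use heterodyne detection with $x\le r$.

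Suppose the lower bound on $N_{\rm ad}$ failed. There would be a sequence with $n\ge\ell^2$, $\mathcal R_{\rm ad}\le r$ and $x/\ell\to\infty$. Bounded $n$ would bound $\gamma$, and hence $x$. Thus $n\to\infty$ and $n/\ell\ge\sqrt n\to\infty$, contradicting Theorem 2.2. The same argument with Theorem 2.3 gives the lower bound on $N_{\rm na}$.

## 6 Examples and resource consequences

### 6.1 A monomial and a power sum

For $f(z)=z^n$ in one mode, all the states commute. Non-adaptive photon counting reproduces the collective experiment, and of order $\gamma n^2$ copies suffice [12, Section 4.1].

The power sum (24) has $d^6$ terms, each of which is such a monomial. A relative brightening of order $(\log d)/n$ in any one of their directions changes the energy by a large factor. Once $d$ is a large enough power of $\gamma$, Lemma 5.1 shows that no single-copy measurement has much more information than heterodyne detection about most directions. Proposition 5.3 then requires $N\theta^2/\gamma^2$ to be of order $\log d$ before the brightening can be detected. This accounts for the scale $\gamma^2n^2/\log\gamma$. Theorem 2.1 shows that no other polynomial is harder in order when $n\ge\ell^2$.

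### 6.2 Two separations at low brightness

Let $\gamma\to\infty$ with $n\ge\ell^2$. The theorems and (4) give the following limiting worst-polynomial risks.

| Copy budget | Collective | Adaptive single-copy | Non-adaptive single-copy |
|---|---|---|---|
| $\gamma n^2\ll N\ll\gamma^2n^2/\log\gamma$ | 0 | 1 | 1 |
| $\gamma^2n^2/\log\gamma\ll N\ll\gamma^2n^2$ | 0 | 0 | 1 |

In this range of degrees, the first row strengthens [12, Corollary 6.2] from heterodyne detection to every adaptive single-copy protocol, at the cost of one logarithm. The second row shows that this cost is necessary.

### 6.3 Lower degrees

We have not determined the adaptive scale for all $n<\ell^2$. When $n/\ell\to\infty$ and $n<\ell^2$, the theorems place it between the orders $\gamma^2n^2/\ell$ and $\gamma^2n^{3/2}$. These differ by a factor of at most $\sqrt\ell$.

At a fixed large degree there is still a polynomial separation. Fix $n>224$, let $\gamma\to\infty$, and take $d=\lceil\gamma^8\rceil$ and $(1+\theta)^n=d^7$. Then $\theta\le2\gamma^{56/n}$. If $N\le\gamma^{2-224/n}$, the quantity $s$ in Proposition 5.3 is bounded, and the total variation distance is $O(1/\gamma)$. Hence $\mathcal R_{\rm ad}\to1$, although of order $\gamma$ copies suffice collectively.

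The exponent of $\gamma$ in this lower bound tends to two with the degree. The constant 224 has not been optimized, and the exact exponent at a fixed degree $n\ge2$ is left open.
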